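# On the Actuator Memory Needed to Stabilize a Scalar Plant over a Lossy Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zooming quantizers stabilize an unstable plant over a finite-rate lossy link by making the actuator track a zoom level, which can take order $T$ values within $T$ packets. We ask how much of this memory is needed. We use the wireless networked control system (WNCS) of Liu et al.: a scalar plant with bounded, nondegenerate i.i.d. disturbances, one control action per packet, and i.i.d. packet losses that are detected and acknowledged. The actuator may read a clock and fixed tables for free. We count the number $S(T)$ of states of its writable memory during the first $T$ packets.

We prove that mean-square stability requires $S(T)\ge c\sqrt T/\ln T$ for all large $T$, at every data rate and every positive loss probability. We then construct a scheme with $S(T)=O(\sqrt T)$ that stabilizes the plant throughout the stability region known for unlimited memory. In that region the optimal memory is therefore $\frac12\log_2T+O(\log\log T)$ bits. Without a clock, an actuator that applies zero input after a loss needs $\Theta(T)$ states.

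## I. Introduction

In a WNCS, the actuator is often the simplest device in the loop. It receives short packets, some of which are lost, and converts them into control actions. A burst of losses can make the plant state arbitrarily large, so the meaning of a packet must adapt to the past. The actuator therefore needs memory.

The rate needed for stabilization is well understood. Nair and Evans [2] proved a data-rate theorem for mean-square stability, and Minero et al. [3] extended it to random rates, which include packet losses. Further schemes were given by You and Xie [4], Yüksel and Meyn [5], and Kostina et al. [6]. All of them adapt a quantizer scale, as in the zooming method of Brockett and Liberzon [7]. A geometric zoom takes a different value after each length of loss burst, so it needs at least order $T$ memory states within $T$ packets.

Less is known about memory. Nair and Evans [2] showed that time-invariant finite-state schemes fail under unbounded disturbances. Fagnani and Zampieri [8] related the complexity of a quantized controller to its convergence time over a noiseless link. Tsumura et al. [9] studied memoryless quantizers under packet losses, but allowed infinitely many levels. We know of no earlier lower bound on the growth of memory for time-varying actuators over a finite-rate lossy link, and of no scheme with sublinear growth.

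Our starting point is the work of Liu et al. [1], which compares two architectures for codewords of blocklength $n$, rate $R$ and error probability $\epsilon$. The first has a time-varying decoder with unlimited memory, and it stabilizes a scalar plant with gain $a$ when

$$a^{2n}\left(\epsilon+(1-\epsilon)2^{-2nR}\right)<1. \tag{1}$$

The second stores only a zoom counter, which moves up after a loss and down after a success. It has a smaller stability region and requires $R>2\log_2|a|$. This comparison raises the question studied here: what is the least memory that stabilizes the plant, and how much of the region (1) must be given up to attain it?

Our contributions are the following. All concern the scalar model of Sec. II, with $0<\epsilon<1$.

- We prove that every stabilizing actuator, even a time-varying one, needs $\Omega(\sqrt T/\ln T)$ memory states within $T$ packets (Theorem 1). *With $o(\sqrt T/\ln T)$ states, the second moment grows at least at the open-loop exponential rate, however good the link is.*

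- We construct a time-varying actuator with $O(\sqrt T)$ states that stabilizes the plant whenever (1) holds (Theorem 2). *Thus half of the bits of a zoom counter suffice, and none of the region is lost.* The scheme regards the scalar state as a vector of about $\sqrt T$ long digits and shrinks all of them together.

- We show that the clock is responsible for this saving. Among time-invariant actuators that apply zero input after a loss, linear growth is necessary, and it is sufficient under (1) (Proposition 1).

Sec. II gives the model and Sec. III the lower bounds. Sec. IV constructs the scheme, Sec. V analyzes it, and Sec. VI concludes.

Notation: $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. For sets of integers, $\mathcal X-\mathcal Y=\{x-y:x\in\mathcal X,\ y\in\mathcal Y\}$. Constants may depend on the plant, the disturbance law and $(n,R,\epsilon)$, but never on $T$.

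## II. System Model

### A. Dynamic Plant System

As in [1], the plant is

$$x_{t+1}=ax_t+bu_t+w_t,\qquad |a|>1,\quad b\neq0.$$

The initial state is arbitrary with $|x_0|<x_{0,\max}$. The disturbances $w_t$ are i.i.d. and bounded, with zero mean and variance $\sigma_W^2>0$. The plant is *stabilized* if $\limsup_t\mathsf E[x_t^2]<\infty$ for every such $x_0$.

### B. Communications Through the Backward Channel

Block $k\ge1$ ends at time $kn$ and carries a packet $m_k\in[M]$, where $M=2^{nR}\ge2$. The packet arrives if $s_k=1$ and is lost if $s_k=0$. The $s_k$ are i.i.d. and independent of the disturbances, with $\Pr[s_k=0]=\epsilon\in(0,1)$.

Following [1, Assumption 1], decoding errors are detected and $s_k$ is fed back to the controller. The controller has unlimited memory, and $m_k$ is any function of $x_0,\dots,x_{(k-1)n}$ and $s_1,\dots,s_{k-1}$. Our results hold for every $\epsilon\in(0,1)$, so they do not depend on the channel code or on any approximation of its error probability.

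### C. Actuator Memory and Control

The actuator acts at the times $kn$, $k\ge1$, and $u_t=0$ at all other times. It observes $\hat m_k=m_k$ if $s_k=1$, and $\hat m_k=\perp$ otherwise.

**Definition 1 (Memory size).** Let $S$ be a nondecreasing integer function. An actuator has *memory size* $S$ if

$$(u_{kn},q_k)=\mathcal D_k(q_{k-1},\hat m_k),\qquad q_k\in[S(k)],$$

for fixed maps $\mathcal D_k$ and a fixed initial state $q_0$. It is *clock-free* if all $\mathcal D_k$ are restrictions of one map. It is *zero-hold*, in the terminology of [1], if $u_{kn}=0$ whenever $s_k=0$.

**Remark 1.** The decoder of [1, Sec. II-C] is the case in which $q_k$ is the whole received history. Definition 1 charges only for memory that depends on the received data. The block index and the tables defining $\mathcal D_k$ are free.

Put $A=a^n$ and $\alpha=\ln|A|$. Let $y_0=x_0$, and let $y_k=x_{kn}+\bar u_k$ with $\bar u_k=(b/a)u_{kn}$. Then

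$$y_k=Ay_{k-1}+\omega_k+\bar u_k,\qquad \omega_k=\sum_{j=0}^{n-1}a^{n-1-j}w_{(k-1)n+j}.$$

The $\omega_k$ are i.i.d., with $|\omega_k|\le\omega_{\max}$ and variance $\sigma_\omega^2>0$. Moreover, $\omega_k$ is independent of $(y_{k-1},\bar u_k)$.

For $1\le i\le n$, the difference $x_{kn+i}-a^iy_k$ is bounded. Hence the plant is stabilized if and only if $\sup_k\mathsf E[y_k^2]<\infty$ for every $x_0$. The controller can simulate the actuator, so it knows $y_k$ when it chooses $m_{k+1}$.

We mostly use the normalized variables $\xi_k=A^{-k}y_k$ and $v_k=A^{-k}\bar u_k$, which satisfy

$$\xi_k=\xi_{k-1}+A^{-k}\omega_k+v_k. \tag{2}$$

## III. Stability Condition of the WNCS with Memory Constraint

By (2), the controller must cancel a random number to exponential precision. It can only use the few increments that the actuator offers in each block. We first study this problem over the integers.

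Let $V_1,\dots,V_T$ be finite sets of integers and let $L\ge1$. Define $f_T(z)=\mathbf 1\{|z|>L\}$ and

$$f_{k-1}(z)=\epsilon f_k(z)+(1-\epsilon)\min_{v\in V_k\cup\{0\}}f_k(z+v). \tag{3}$$

Suppose that $Z_k=Z_{k-1}+s_kc_k$, where $c_k\in V_k$ is determined by $s_1,\dots,s_{k-1}$ and $Z_0$ is fixed. Backward induction gives $\Pr[|Z_T|>L]\ge f_0(Z_0)$. The next lemma is the main step of the lower bound. It says that few integers can be cancelled reliably.

**Lemma 1.** There is an absolute constant $C_1$ with the following property. If $\sum_k|V_k|\le N$ and $B\ge2$ is an integer, then the number of integers $z$ with $f_0(z)\le\epsilon^B$ is at most

$$\exp\left(C_1\left(1+\frac NB\right)^2\ln^2(BL)\right).$$

*Proof.* See Appendix A. ∎

We also need the accumulated disturbance to be spread out. This does not require a density.

**Lemma 2.** There are constants $C_2,\gamma>0$ such that, for every $T$ and every interval $I$ of length $\Delta\in[|A|^{-T},1]$,

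$$\Pr\Big[\sum_{k=1}^TA^{-k}\omega_k\in I\Big]\le C_2\Delta^\gamma.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** There is a constant $C$ such that, for every controller, every actuator of memory size $S$, every $x_0$ and every $T\ge2$,

$$\mathsf E[y_T^2]\ \ge\ A^{2T}\exp\left(-C\big(S(T)\,T\ln T\big)^{2/3}\right). \tag{4}$$

Consequently, there is a constant $c>0$ such that every stabilizing scheme has $S(T)\ge c\sqrt T/\ln T$ for all large $T$.

*Proof.* Write $S=S(T)$ and $B=\lceil(ST\ln T)^{2/3}\rceil\ge2$. We must show that $\mathsf E[\xi_T^2]\ge e^{-O(B)}$. The last disturbance gives $\mathsf E[\xi_T^2]\ge\sigma_\omega^2A^{-2T}$, which settles the claim whenever $T$ is at most a fixed multiple of $B$. In particular, we may assume $B\le T$.

*Step 1: Actions after losses.* Let $\Phi_k(q)$ be the sum $v_{k+1}+\dots+v_T$ that the actuator would produce from $q_k=q$ if all later packets were lost. Thus $\Phi_T=0$. The quantity

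$$v_k+\Phi_k(q_k)-\Phi_{k-1}(q_{k-1})$$

vanishes when $s_k=0$. When $s_k=1$, it equals a function $\tilde v_k$ of $(q_{k-1},m_k)$, so it lies in a fixed set of at most $MS$ numbers. Summing (2) gives

$$\xi_T=\Theta+\sum_{k=1}^Ts_k\tilde v_k,\qquad \Theta=x_0+\Phi_0(q_0)+\sum_{k=1}^TA^{-k}\omega_k.$$

Given the disturbances, $\tilde v_k$ is determined by $s_1,\dots,s_{k-1}$.

*Step 2: Rounding.* Fix $\Delta>0$. Let $Z_0$ and $c_k$ be integers nearest to $\Theta/\Delta$ and $\tilde v_k/\Delta$, and put $Z_k=Z_{k-1}+s_kc_k$. Then $|Z_T-\xi_T/\Delta|\le T$, so $|Z_T|>2T$ implies $|\xi_T|>\Delta$.

Apply Lemma 1 with $L=2T$ and $N=MST$, taking $V_k$ to be the set of possible values of $c_k$. By the choice of $B$,

$$(1+N/B)^2\ln^2(2BT)=O\big(\ln^2T+(ST\ln T)^{2/3}\big)=O(B).$$

So the deterministic set $\mathcal W=\{z:f_0(z)\le\epsilon^B\}$ has at most $e^{C_3B}$ elements, where $C_3$ does not depend on $\Delta$.

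*Step 3: Choice of $\Delta$.* Take $\Delta=e^{-C_4B}$, where the constant $C_4$ is large enough that $C_2e^{C_3B}\Delta^\gamma\le1/2$. If $\Delta<|A|^{-T}$, then $T<C_4B/\alpha$ and we are done.

Otherwise, Lemma 2 gives $\Pr[Z_0\in\mathcal W]\le1/2$. For each disturbance sequence with $Z_0\notin\mathcal W$, the conditional probability of $|Z_T|>2T$ exceeds $\epsilon^B$. Therefore

$$\mathsf E[\xi_T^2]\ge\tfrac12\epsilon^B\Delta^2=e^{-O(B)},$$

which proves (4). If $\mathsf E[y_T^2]$ is bounded, then (4) forces $C(ST\ln T)^{2/3}\ge\alpha T$ for all large $T$. This is the second claim. ∎

**Remark 2.** If $S(T)=o(\sqrt T/\ln T)$, then (4) gives $\liminf_TT^{-1}\ln\mathsf E[y_T^2]\ge2\ln|A|$, which is the exponent of the uncontrolled plant. This covers every finite-state actuator, however its tables vary with time. Common randomness that is independent of the disturbances and losses does not help, because (4) holds for each of its realizations.

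The zoom counter of [1] is clock-free and zero-hold. In that class, its linear growth cannot be improved.

**Proposition 1.** Every clock-free zero-hold actuator that stabilizes the plant has $\liminf_TS(T)/T>0$. If (1) holds, some such actuator with $S(T)=O(T)$ stabilizes the plant.

*Proof.* See Appendix C. ∎

The sufficiency part is a standard zoom with unequal up and down steps, in the spirit of [3]–[5]. We include it for comparison.

## IV. Modeling of a WNCS with Square-Root Memory

Suppose that the leading $d$ nats of the state are to be cancelled. A zoom counter cancels them in order and must remember its position, which takes order $d$ values.

We instead cut them into $D$ long digits and shrink the resulting vector, using a codebook that changes with the clock. The actuator then remembers only the approximate norm of the vector, which takes order $d/D$ values. The last small residual is removed one coordinate at a time, using a pointer with $D$ values. The two costs balance when $D$ is of order $\sqrt d$.

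The shrinking step is the successive Gaussian encoder of Venkataramanan, Sarkar and Tatikonda [10]; see also No and Weissman [11]. Here it is applied to the digits of a single number, and it must work for every input and every loss pattern.

Assume (1). By continuity, we can fix $\delta\in(0,1/50]$ such that

$$\kappa:=e^{\eta\alpha'}\left(\epsilon+(1-\epsilon)e^{-\eta r}\right)<1, \tag{5}$$

where

$$\eta=\frac2{1-\delta},\qquad \alpha'=(1+2\delta)\alpha,\qquad r=(1-12\delta)\ln M.$$

### A. Transmission of Commands

Let $K=M^\ell$ for a large integer $\ell$, and let $F=\lceil\ln K/(\delta\alpha)\rceil$. A *command* is an element of $[K]$, written as $\ell$ packets.

In an *attempt*, the controller chooses a command and repeats each of its packets until that packet arrives. The command is executed in the block in which its last packet arrives. If this has not happened after $F$ blocks, the command is discarded. In either case, a new attempt starts in the next block.

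The actuator stores the age of the attempt and the packets received in it. This takes at most $FK$ states.

### B. Construction of a Vector Quantizer

For a large real number $d$, put

$$D=\left\lfloor\sqrt{\frac{\delta d}{\ln K}}\right\rfloor,\qquad Q=\lceil e^{d/D}\rceil,\qquad P=\left\lceil\frac{3d}{\delta\alpha}\right\rceil,\qquad \theta=\sqrt{2(1-\delta)\ln K}.$$

Both sides have a table of vectors $g_{t,j}\in\mathbb R^D$, indexed by $t\in\mathbb Z/P\mathbb Z$ and $j\in[K-3]$. An attempt that starts in block $k$ uses row $t=k\bmod P$. The actuator finds this row from the clock and the age of the attempt. Call $g$ *good for* $z$ if

$$\langle g,z\rangle\ge\theta\|z\|\qquad\text{and}\qquad\|g\|^2\le(1+\delta)D.$$

A *run* starts with a fresh attempt and a vector $z\in\mathbb Z^D$ with all $|z_i|<Q$. Only the controller knows $z$. The run drives $z$ to zero in two phases.

*Phase 1.* The actuator stores a scale $\rho$, initially $\sqrt DQ$. The controller chooses the first of the following commands that applies.

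1. **Switch**, if $\|z\|\le D^{3/2}$. Phase 2 begins.
2. **Shrink**, if $\|z\|\le\rho/(1+\delta)$. The scale becomes $\rho/(1+\delta)$.
3. **Subtract $j$**, if $g_{t,j}$ is good for $z$, taking the least such $j$. The vector $\rho\theta g_{t,j}/D$, rounded coordinatewise to the nearest integers, is subtracted from $z$.
4. **Idle**. Nothing changes.

*Phase 2.* The actuator stores a pointer $i\in[D]$, initially $1$. If $z_i\neq0$, the command specifies the sign of $z_i$, and that sign is subtracted from $z_i$. If $z_i=0$, the command advances the pointer. Advancing past $D$ ends the run, and then $z=0$.

In both phases the actuator knows each vector that is subtracted. For large $d$, the scale stays in $[D^{3/2},\sqrt DQ]$, and $\ln Q\le d/D+1$. Hence the scale takes $O(\sqrt d)$ values, as does the pointer.

### C. The Existence of a Table

The next result says that a run ends before it has received much more than $d$ nats, wherever the losses fall.

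**Proposition 2.** Let $K$ be a sufficiently large power of $M$, depending only on $\delta$ and $\alpha$. For every sufficiently large $d$, there is a table for which the following hold for every initial vector, starting block and loss pattern.

(i) The norm $\|z\|$ never increases.

(ii) If the run lasts at least $\tau\le P$ blocks and $\nu$ of its first $\tau$ packets arrive, then

$$\nu\ln M\le(1+10\delta)d+\delta\alpha\tau. \tag{6}$$

*Proof.* See Appendix D. ∎

Fix such a $K$, and fix one such table for each large $d$.

### D. Control Policy

Time is divided into *rounds*, each containing one run. Let $H_0$ be a large constant. When a round starts after block $k_0$, both sides know a number $\tilde p$ with $|\xi_{k_0}|<e^{-\tilde p}$. Initially $k_0=0$ and $\tilde p=-H_0$. Both sides compute

- $h=\max\{H_0,\ \alpha k_0-\tilde p\}$;
- $H$, the largest of $H_0,2H_0,4H_0,\dots$ that is at most $h$;
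- $d=\delta H$;
- $p$, the largest integer multiple of $\delta d$ that is at most $\alpha k_0-h$.

Thus $p\le\tilde p$, and

$$H\le h\le\alpha k_0-p<h+\delta d<3H. \tag{7}$$

We take $H_0$ so large that $e^{H_0}\ge x_{0,\max}$ and, for every $H\ge H_0$, Proposition 2 applies and

$$\delta d\ge1,\qquad 2\sqrt D+2<e^{\delta d},\qquad \frac{\omega_{\max}}{|A|-1}\le e^{H-d}. \tag{8}$$

Put $\Delta=e^{-p}Q^{-D}$ and $\phi(z)=\sum_{i=1}^Dz_iQ^{i-1}$. The controller rounds $\xi_{k_0}/\Delta$ toward zero, obtaining an integer of absolute value less than $Q^D$. It writes this integer as $\phi(z)$ with all $|z_i|<Q$ and starts a run from $z$.

When a vector $c$ is subtracted from $z$ in block $k$, the actuator applies $v_k=-\Delta\phi(c)$. In all other blocks it applies zero. In particular, the actuator is zero-hold.

The round ends in one of two ways.

- It *succeeds* if the run ends. Then $\tilde p$ is set to $p+d-1$.
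- Otherwise, it is *aborted* at the end of the first block $k$ with $\alpha k-p\ge4H$. Then $\tilde p$ is set to $p-\delta d$.

By (7), a round lasts at most $P$ blocks, and an aborted round lasts more than $H/\alpha$ blocks.

## V. Stability and Memory Analysis

### A. Stability Condition

We first check that the new value of $\tilde p$ is valid. Consider a block $k=k_0+\tau$ of a round, and let $z$ be the vector at the end of that block. Since $\phi$ is linear, (2), (7) and (8) give

$$|\xi_k-\Delta\phi(z)|\le\Delta+\frac{\omega_{\max}e^{-\alpha k_0}}{|A|-1}\le2e^{-p-d}.$$

On success $z=0$, so $|\xi_k|<e^{-(p+d-1)}$. In general, Proposition 2(i) gives $|\phi(z)|\le2Q^{D-1}\|z\|\le2\sqrt DQ^D$. Hence, throughout the round,

$$|\xi_k|\le(2\sqrt D+2)e^{-p}<e^{-p+\delta d}. \tag{9}$$

So both updates of $\tilde p$ are valid.

Next we compare the scheme with a queue, a viewpoint used for control by Sahai and Mitter [12]. Define

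$$G_0=H_0,\qquad G_k=\max\{H_0,\ G_{k-1}+\alpha'-rs_k\}.$$

We claim that $h\le G_{k_0}$ at the start of every round. This holds for the first round. Suppose it holds for the current one, and let $\nu$ of its first $\tau$ packets arrive. By (6), we have $r\nu\le(1-2\delta)d+\delta\alpha\tau$. Therefore

$$G_k\ge h+\alpha'\tau-r\nu\ge h+(1+\delta)\alpha\tau-(1-2\delta)d. \tag{10}$$

If the round succeeds in block $k$, then (7), (8) and (10) show that the new $\tilde p$ satisfies

$$\alpha k-\tilde p\le h+\delta d+\alpha\tau-d+1\le h+\alpha\tau-(1-2\delta)d\le G_k.$$

If it is aborted in block $k$, then $\delta\alpha\tau>\delta H=d$, and so

$$\alpha k-\tilde p\le h+\alpha\tau+2\delta d\le G_k.$$

Since also $G_k\ge H_0$, the claim follows by induction.

For every block of the round, (7), (9) and (10) now give

$$\ln|y_k|\le h+\alpha\tau+2\delta d\le G_k+d.$$

By (10) we also have $G_k\ge H-d=(1-\delta)H$, and hence $d\le\delta G_k/(1-\delta)$. We obtain the pathwise bound

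$$y_k^2\le e^{\eta G_k}.$$

Since $s_k$ is independent of $G_{k-1}$, (5) gives $\mathsf E[e^{\eta G_k}]\le e^{\eta H_0}+\kappa\,\mathsf E[e^{\eta G_{k-1}}]$. Thus

$$\sup_k\mathsf E[y_k^2]\le\frac{e^{\eta H_0}}{1-\kappa}. \tag{11}$$

### B. Memory Size

When a round ends, the actuator immediately computes the next pair $(H,p)$ from the old pair, the outcome and the clock. It never stores $\tilde p$, $h$ or $k_0$. After block $k$, its memory holds four items.

1. The value of $H$, which satisfies $H\le G_{k_0}\le H_0+\alpha'k$.
2. The value of $p$. This is a multiple of $\delta^2H$ with $H\le\alpha k-p<4H$, so it has at most $3/\delta^2+1$ possible values given $H$ and $k$.
3. The state of the current attempt, with at most $FK$ values.
4. The phase and either the scale or the pointer, with $O(\sqrt H)$ values.

Summing over the dyadic values of $H$ gives $O(\sqrt k)$ possible contents. They can be numbered afresh in each block, because $\mathcal D_k$ may depend on $k$. On inputs that never occur, $\mathcal D_k$ is defined in any zero-hold way. Together with (11), this proves the following result.

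**Theorem 2.** If (1) holds, the plant is stabilized by a deterministic controller and a deterministic zero-hold actuator of memory size $S(T)=O(\sqrt T)$.

Combining Theorems 1 and 2 determines the leading term of the number of bits.

**Corollary 1.** Suppose that (1) holds. Every stabilizing actuator has

$$\log_2S(T)\ge\tfrac12\log_2T-\log_2\ln T-O(1),$$

and some stabilizing actuator has

$$\log_2S(T)\le\tfrac12\log_2T+O(1).$$

**Remark 3.** The exponent $1/2$ is the same at every point of the region (1). A higher rate or a smaller positive error probability cannot lower it, and approaching the boundary does not raise it. The constants in Theorem 2 are large, and we make no claim that the scheme has a small average cost.

## VI. Conclusions

For the scalar WNCS of [1], we have shown that an actuator with a free clock needs $T^{1/2+o(1)}$ memory states within $T$ packets, and that this many suffice throughout the stability region (1). A clock-free zero-hold actuator needs linearly many states. The scheme and the lower bound both rest on representing one number by integer coordinates, with the number of coordinates balanced against their length.

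A factor $\ln T$ remains between our two bounds on the number of states. Closing this gap is open, as are the tradeoff between memory and average cost and the extension to vector plants.

## Appendix A: Proof of Lemma 1

We sort the integers by how many losses they can tolerate, much as positions are sorted by their remaining error budget in Berlekamp's analysis of feedback coding [13]. We then cover one of the resulting sets by a generalized arithmetic progression [14]. No result from these works is needed.

*Step 1: Level sets.* For $0\le i\le B$, let $\mathcal W_k^i=\{z\in\mathbb Z:f_k(z)\le\epsilon^i\}$. These sets decrease in $i$. For $i\ge1$ they are finite, and $\mathcal W_T^i=[-L,L]\cap\mathbb Z$.

By (3), $f_{k-1}(z)\ge\epsilon f_k(z)$. Since $v=0$ is allowed, we also have $f_{k-1}(z)\ge\min_vf_k(z+v)$. Thus, for $i\ge1$, every $z\in\mathcal W_{k-1}^i$ satisfies

$$z\in\mathcal W_k^{i-1}\quad\text{and}\quad z+v\in\mathcal W_k^i\ \text{ for some }v\in V_k\cup\{0\}. \tag{12}$$

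Call a pair $(k,v)$ with $v\in V_k$ an *offer*. Its *depth* $\beta(k,v)$ is the largest $i\in[B]$ such that $v\in\mathcal W_k^i-\mathcal W_k^{i-1}$, or $0$ if there is none.

*Step 2: Choice of a level.* Let $N_i$ be the number of offers of depth exactly $i$, and put

$$\Sigma_i=\sum_{(k,v):\,\beta(k,v)\ge i}\frac1{\beta(k,v)-i+1}.$$

We have $\sum_{i=1}^BN_i\le N$ and $\sum_{i=1}^B\Sigma_i\le N(1+\ln B)$. So we can fix $i\in[B]$ with

$$N_i+\frac{\Sigma_i}{1+\ln B}\le\frac{2N}B. \tag{13}$$

Let $\Gamma$ consist of $1$ and the values $v$ of the offers of depth $i$. Define

$$\|z\|_\Gamma=\min\Big\{\max_{g\in\Gamma}|c_g|:\ z=\sum_{g\in\Gamma}c_gg,\ c_g\in\mathbb Z\Big\}.$$

This function is symmetric and subadditive, and $\|z\|_\Gamma\le|z|$. At most $(2\Lambda+1)^{|\Gamma|}$ integers satisfy $\|z\|_\Gamma\le\Lambda$.

*Step 3: A radius for all deeper levels.* Put $\mu=\lceil\log_2B\rceil$. Let $\Lambda_k$ be the least number that is at least $1$ and satisfies

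$$(j+1)^\mu\|z\|_\Gamma\le\Lambda_k\qquad\text{for all }0\le j\le B-i\text{ and }z\in\mathcal W_k^{i+j}.$$

Then $\Lambda_T\le LB^\mu$.

Take $z\in\mathcal W_{k-1}^{i+j}$, and let $v$ be given by (12) at level $i+j$. If $v=0$, then $(j+1)^\mu\|z\|_\Gamma\le\Lambda_k$. Otherwise $v=(z+v)-z$ has depth at least $i+j$. Write this depth as $i+J$, so that $j\le J\le B-1$. We claim that

$$(j+1)^\mu\|z\|_\Gamma\le\Lambda_k\,e^{4\mu/(J+1)}. \tag{14}$$

If $J=0$, then $j=0$ and $v\in\Gamma$. Hence $\|z\|_\Gamma\le\Lambda_k+1\le2\Lambda_k$, and (14) holds.

If $J\ge1$, then $v\in\mathcal W_k^{i+J}-\mathcal W_k^{i+J-1}$, so $\|v\|_\Gamma\le2\Lambda_kJ^{-\mu}$. Since $z+v\in\mathcal W_k^{i+j}$,

$$(j+1)^\mu\|z\|_\Gamma\le\Lambda_k\left(1+2\Big(\frac{j+1}J\Big)^\mu\right). \tag{15}$$

There are three cases.

- If $j+1\le J/2$, the factor multiplying $\Lambda_k$ in (15) is at most $1+2/B\le e^{2/(J+1)}$.
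- If $j=0$ and $J=1$, that factor is $3\le e^{2\mu}$.
- Otherwise $j\ge1$ and $J+1\le2j+2\le4j$. Here we use instead that $z\in\mathcal W_k^{i+j-1}$. This gives $(j+1)^\mu\|z\|_\Gamma\le\Lambda_k(1+1/j)^\mu\le\Lambda_ke^{4\mu/(J+1)}$.

This proves (14).

*Step 4: Counting.* By (14), $\ln\Lambda_{k-1}-\ln\Lambda_k$ is at most $4\mu$ times the contribution of the offers of block $k$ to $\Sigma_i$. Summing over $k$ gives

$$\ln\Lambda_0\le\ln L+\mu\ln B+4\mu\Sigma_i.$$

Since $\mathcal W_0^B\subseteq\mathcal W_0^i$, we have $|\mathcal W_0^B|\le(3\Lambda_0)^{1+N_i}$. By (13), the logarithm of this bound is at most

$$\Big(1+\frac{2N}B\Big)\Big(\ln(3L)+\mu\ln B+8\mu(1+\ln B)\frac NB\Big).$$

As $\mu=O(\ln B)$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Since $\omega_k$ is not constant, there are $\zeta>0$ and $\pi_0\in(0,1)$ such that $\omega_k$ lies in any closed interval of length $\zeta$ with probability at most $\pi_0$. Choose an integer $m\ge1$ with $2\omega_{\max}/(|A|^m-1)\le\zeta/2$. Let $J=\lfloor\ln(1/\Delta)/(m\alpha)\rfloor$. Then $Jm\le T$ and $\Delta\le|A|^{-Jm}$.

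Let $I'$ be an interval of length $(\zeta/2)|A|^{-Jm}$. Condition on all disturbances except $\omega_m,\omega_{2m},\dots,\omega_{Jm}$, and reveal these in order. Given the earlier ones, the sum can lie in $I'$ only if $\omega_{jm}$ lies in a certain interval of length at most

$$|A|^{jm}\Big(|I'|+2\omega_{\max}\sum_{l>j}|A|^{-lm}\Big)\le\zeta.$$

Hence the sum lies in $I'$ with probability at most $\pi_0^J$. The interval $I$ is covered by $\lceil2/\zeta\rceil$ such intervals. The lemma follows with $\gamma=\ln(1/\pi_0)/(m\alpha)$ and $C_2=\lceil2/\zeta\rceil/\pi_0$. ∎

## Appendix C: Proof of Proposition 1

*Necessity.* Put $\zeta=(|A|-1)/4$, $A_1=(|A|+1)/2$ and $Y=\omega_{\max}/\zeta$. If the first $k_0$ packets are lost, then $y_{k_0}$ has conditional variance at least $A^{2(k_0-1)}\sigma_\omega^2$. So we can fix $k_0$ such that the event $|y_{k_0}|\ge Y$ has probability $\pi_1>0$.

Fix $T>k_0$. Let $\hat u_k$ be the value that $\bar u_k$ takes if packet $k$ arrives. Since the actuator is clock-free, all $\hat u_k$ with $k\le T$ lie in one set of at most $MS(T)$ numbers. Call block $k$ *critical* if

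$$\zeta|y_{k-1}|<|\hat u_k|<3|A|\,|y_{k-1}|.$$

Whether a block is critical is determined before $s_k$ is drawn.

Suppose that $|y_{k-1}|\ge Y$ and that block $k$ is lost or not critical. Then either $|\bar u_k|\le\zeta|y_{k-1}|$ or $|\bar u_k|\ge3|A||y_{k-1}|$. In both cases $|y_k|\ge A_1|y_{k-1}|$. While this growth persists, each value of $\hat u_k$ can occur in at most $J=\lceil\ln(3|A|/\zeta)/\ln A_1\rceil$ critical blocks.

Given $|y_{k_0}|\ge Y$, the first $JMS(T)$ critical blocks after $k_0$, or as many as occur, are all lost with probability at least $\epsilon^{JMS(T)}$. On this event there can be no further critical block up to $T$, so the growth persists until $T$. Hence

$$\mathsf E[y_T^2]\ge\pi_1\,\epsilon^{JMS(T)}\,Y^2A_1^{2(T-k_0)}.$$

This is bounded only if $\liminf_TS(T)/T>0$.

*Sufficiency.* Choose $\delta_0>0$ such that $\kappa_0=e^{4\delta_0}A^2(\epsilon+(1-\epsilon)M^{-2})<1$. Choose $Y_0\ge x_{0,\max}$ with $(e^{\delta_0}-1)|A|Y_0/M\ge\omega_{\max}$. The actuator stores the counter

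$$i_0=0,\qquad i_k=\max\Big\{0,\ i_{k-1}+1+\Big\lceil\frac{\alpha-s_k\ln M}{\delta_0}\Big\rceil\Big\}.$$

Put $Y_k=Y_0e^{\delta_0i_k}$. The controller divides $[-|A|Y_{k-1},|A|Y_{k-1}]$ into $M$ equal cells and sends the cell containing $Ay_{k-1}$. If the packet arrives, the actuator subtracts the midpoint of that cell. By induction,

$$|y_k|\le|A|M^{-s_k}Y_{k-1}+\omega_{\max}\le Y_k.$$

Finally, $\mathsf E[Y_k^2]\le Y_0^2+\kappa_0\mathsf E[Y_{k-1}^2]$ and $i_k=O(k)$. ∎

## Appendix D: Proof of Proposition 2

*Step 1: One subtraction.* We maintain $\|z\|\le\rho$ in Phase 1. This holds initially and is preserved by Shrink. When Subtract is chosen, $u=\rho/\|z\|$ lies in $[1,1+\delta)$. For a good $g$,

$$\Big\|z-\frac{\rho\theta g}D\Big\|^2\le\|z\|^2\Big(1-\big(2u-(1+\delta)u^2\big)\frac{\theta^2}D\Big)\le\|z\|^2\Big(1-(1-4\delta)\frac{\theta^2}D\Big),$$

because $2-(1+\delta)^3\ge1-4\delta$.

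Rounding changes the norm by at most $\sqrt D/2$, which is less than $\|z\|/(2D)$ since $\|z\|>D^{3/2}$. Using $\sqrt{1-x}\le1-x/2$, the new norm is at most

$$\|z\|\Big(1-\frac{(1-4\delta)(1-\delta)\ln K-1/2}D\Big)\le\|z\|\exp\Big(-\frac{(1-6\delta)\ln K}D\Big), \tag{16}$$

provided that $\delta\ln K\ge1/2$. No other command increases the norm. This proves (i), for any table.

*Step 2: Commands other than Idle.* Initially $\|z\|\le\sqrt DQ$, and $\|z\|>D^{3/2}$ before each Subtract. By (16), the number of executed Subtract commands is at most

$$1+\frac{D\ln Q}{(1-6\delta)\ln K}\le(1+7\delta)\frac d{\ln K}+O(\sqrt d).$$

Here we used $D\ln Q\le d+D$ and $\delta\le1/50$.

At the start of Phase 2, $\sum_i|z_i|\le D^2\le\delta d/\ln K$. This bounds the number of unit subtractions. The executed Shrink, Switch and pointer commands number $O(\sqrt d)$ in total.

*Step 3: Idle commands.* Draw all $g_{t,j}$ independently from the standard Gaussian law on $\mathbb R^D$. Fix $z\ne0$. The standard Gaussian tail bound gives, for large $K$,

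$$\Pr[\langle g,z\rangle\ge\theta\|z\|]\ge\frac{\theta}{1+\theta^2}\,\frac{K^{-1+\delta}}{\sqrt{2\pi}}\ge4K^{-1+\delta/2}.$$

Also $\Pr[\|g\|^2>(1+\delta)D]\to0$ as $D\to\infty$. So for large $d$, each vector is good for $z$ with probability at least $2K^{-1+\delta/2}$. Since $K-3\ge K/2$, a row contains no good vector with probability at most $\exp(-K^{\delta/2})$.

Fix the initial vector, the starting block modulo $P$, and the loss pattern of the first $P$ blocks. The pattern determines the blocks in which attempts start, as long as the run continues. These attempts use distinct rows, and the values of $z$ and $\rho$ at the start of an attempt depend only on rows used earlier. Hence any specified $I$ attempts all carry Idle with probability at most $\exp(-IK^{\delta/2})$.

For large $d$, there are at most $(2Q)^D\le e^{2d}$ initial vectors. There are $P$ starting residues, $2^P$ loss patterns, and at most $2^P$ sets of attempts. So the probability that, in some case, more than $\delta d/\ln K$ attempts starting in the first $P$ blocks carry Idle is at most

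$$e^{2d}\,P\,4^P\exp\Big(-\frac{\delta dK^{\delta/2}}{\ln K}\Big).$$

For large $d$, we have $P4^P\le e^{3P}\le e^{12d/(\delta\alpha)}$. The probability is therefore less than one if

$$\frac{\delta K^{\delta/2}}{\ln K}>2+\frac{12}{\delta\alpha}.$$

This condition does not involve $d$ and holds for large $K$. Fix a table for which the bad event does not occur.

*Step 4: Received packets.* Let $\chi$ be the number of commands executed in the first $\tau\le P$ blocks. By Steps 2 and 3, for large $d$,

$$\chi+1\le(1+9\delta)\frac d{\ln K}+O(\sqrt d)\le(1+10\delta)\frac d{\ln K}.$$

At most $\tau/F$ attempts have been discarded, and at most one is unfinished. Each attempt receives at most $\ell$ packets. Hence

$$\nu\ln M\le\Big(\chi+1+\frac\tau F\Big)\ln K\le(1+10\delta)d+\delta\alpha\tau,$$

which is (6). ∎
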